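# Minimax and Admissible Estimation of Normal Means When the Observations Are Allocated Sequentially

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### 1.1. Background and Definitions

Let $N(\theta_1,1),\dots,N(\theta_p,1)$ be $p$ normal populations. Suppose that $\theta=(\theta_1,\dots,\theta_p)'\in\mathbb R^p$ is to be estimated from a total of $n\ge p$ observations, an estimate $d$ incurring the loss $L=|d-\theta|^2$. Write
$$n=kp+q,\qquad k\ge 1,\quad 0\le q<p .$$
If the $p$ sample sizes are fixed in advance, sufficiency reduces the data to a single normal vector. We ask which procedures are minimax and admissible when the statistician may instead decide, as the data come in, which population to sample next.

**Definition 1.1.1.** A *procedure* $\delta$ first takes one observation from each population, obtaining $X\sim N_p(\theta,I_p)$. It then takes $n-p$ further observations one at a time, each from a population chosen in the light of the past, and finally reports an estimate $d$. Randomization is allowed. The risk is $R(\theta,\delta)=E_\theta L$.

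**Definition 1.1.2.** A procedure is *minimax* if it minimizes $\sup_\theta R(\theta,\delta)$. It is *admissible* if no procedure dominates it, that is, has risk nowhere larger and somewhere smaller. It is *proper Bayes* if it minimizes $\bar R(\nu,\delta)=\int R(\theta,\delta)\,d\nu(\theta)$ for some nonzero finite measure $\nu$. All comparisons are with the whole class of Definition 1.1.1, so they involve the sampling rule as well as the estimate.

**Definition 1.1.3.** An allocation is *balanced* if $q$ populations receive $k+1$ observations and the others receive $k$. The *usual procedure* uses a fixed balanced allocation and reports the sample means. Its risk is the constant
$$V=\frac{p-q}{k}+\frac{q}{k+1}.$$

Starting with the round $X$ loses nothing as far as bounded risk is concerned. A rule that omits population $i$ with positive probability has risk unbounded in $\theta_i$. Every other rule can be imitated by drawing $X$ first and revealing its coordinates when they are asked for.

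For $n=p$ there is nothing to allocate, and two critical dimensions are classical. Stein [15] proved that $X$ is inadmissible exactly when $p\ge3$. Strawderman [17] found proper Bayes minimax estimators for $p\ge5$, and there are none for $p\le4$ (see [18] for spherically symmetric priors, and [5]). Many families of Bayes minimax estimators have since been constructed ([2], [7], [8] and recently [3]). Among them are the two stage Bayes estimators of Choi [6], who begins by reducing to a single observation and recovers the critical dimension five in his Remark 3.1.2. The present paper arose from asking whether that dimension depends on the reduction.

The minimaxity of fixed sample sizes for a normal mean with known variance goes back to Wolfowitz [19] and Blyth [4]. Admissibility of a design together with an estimator has been studied in finite population sampling [12]. Recent work on adaptive allocation uses it to learn unknown variances [11] or to lower the risk of a given shrinkage estimator [13]. We know of no earlier determination of the two critical dimensions in the problem above.

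### 1.2. Outline

We prove the following for every $p\ge1$ and $n\ge p$, in the model and the class of procedures just defined.

1. The usual procedure is minimax. It is admissible if and only if $p=1$, or $p=2$ and $n$ is even.
2. It is dominated by a procedure that also reports the sample means if and only if $p$ does not divide $n$.
3. A proper Bayes minimax procedure exists if and only if $p\ge5$, or $p=4$ and $n$ is not a multiple of $4$. In these cases there is an admissible one.

Thus both classical dimensions persist when $p$ divides $n$, and both fall by exactly one when it does not.

| | $p$ divides $n$ | $p$ does not divide $n$ |
|---|---|---|
| The usual procedure is inadmissible | $p\ge3$ | $p\ge2$ |
| It is dominated without any shrinkage | never | always |
| A proper Bayes minimax procedure exists | $p\ge5$ | $p\ge4$ |

The smallest case is $p=2$, $n=3$. Take the third observation from the population with the larger $|X_i|$, and report the sample means. The risk is
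$$\frac32-\frac{3}{2\pi}\,e^{-|\theta|^2/2},$$
which is below the minimax value $3/2$ for every $\theta$.

In Chapter 2, we derive a risk identity valid for all sampling rules. In Chapter 3, we give a sufficient condition and a necessary condition for the existence of a proper Bayes minimax procedure, and show that together they decide every pair $(p,n)$. We then treat admissibility, by a result that holds for tied designs in a general normal linear model. The two conditions are proved in the Appendix. The priors in statement 3 are obtained as limits of Lagrange multipliers, and we have no closed form for them.

## 2. The Risk of a Sequential Procedure

Represent the $j$th observation from population $i$ as $\theta_i+Z_{ij}$, where $Z$ is a $p\times n$ array of independent standard normal variables with Euclidean norm $\|Z\|$. The *record* consists of the randomization, the populations chosen and the values observed. A statistic is a function of the record.

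Let $N=(N_1,\dots,N_p)$ be the final sample sizes and $Y$ the vector of sample means, and put
$$D=\operatorname{diag}(1/N_i),\qquad g=d-Y .$$
For $\mathbf n\in\{1,\dots,n\}^p$ let $\phi_{\mathbf n}$ be the density of $N_p(0,\operatorname{diag}(1/n_i))$, and let $\phi=\phi_{(1,\dots,1)}$. On the event $N=\mathbf n$, the coordinate $Y_i$ is the mean of the first $n_i$ potential observations from population $i$. Hence
$$|Y-\theta|\le\|Z\|,\qquad P_\theta(N=\mathbf n,\ Y\in\mathcal A)\le\int_{\mathcal A}\phi_{\mathbf n}(y-\theta)\,dy. \tag{2.1}$$

The sampling rule contributes a factor free of $\theta$ to the likelihood, which is therefore proportional to $\phi_N(Y-\theta)$. For a finite prior $\nu$ put $m_{\mathbf n}=\nu*\phi_{\mathbf n}$ and $m=\nu*\phi$. The posterior mean is
$$Y+D\,\nabla\log m_N(Y). \tag{2.2}$$
A Bayes procedure must report it almost surely.

The next lemma is Stein's identity [16] with an extra term for the sampling rule. Woodroofe [20] has used Stein's identity in sequentially designed experiments to obtain asymptotic expansions.

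**Lemma 2.1.** *Let $H$ be a statistic with $E_\theta[|H|(1+|g|^2)]<\infty$ for all $\theta$. With $\partial_i=\partial/\partial\theta_i$,*
$$E_\theta[H(L-V)]=E_\theta\big[H(\operatorname{tr}D-V+|g|^2)\big]+2\sum_i\partial_iE_\theta\frac{Hg_i}{N_i}+\sum_i\partial_i^2E_\theta\frac{H}{N_i^2}. \tag{2.3}$$

**Proof.** On each event $N=\mathbf n$ the laws of the record form an exponential family. So the expectation of a statistic $F$ that is integrable for all $\theta$ is real analytic, and
$$\partial_iE_\theta F=E_\theta[N_i(Y_i-\theta_i)F],\qquad \partial_i^2E_\theta F=E_\theta\big[\{N_i^2(Y_i-\theta_i)^2-N_i\}F\big].$$
Apply these with $F=Hg_i/N_i$ and $F=H/N_i^2$ to the expansion $L=|Y-\theta|^2+2g\cdot(Y-\theta)+|g|^2$. ∎

In particular, a risk function that is finite everywhere is real analytic. Put
$$u(\theta)=E_\theta\operatorname{tr}D-V,\qquad b(\theta)=E_\theta[Dg],\qquad v_i(\theta)=E_\theta N_i^{-2}.$$
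Subject to $\sum n_i=n$, the sum $\sum1/n_i$ is smallest exactly at the balanced allocations. So for some $c_0>0$,
$$u(\theta)\ge c_0\,P_\theta(N\text{ is not balanced}). \tag{2.4}$$
Let $\delta$ have bounded risk, and let $\psi$ be smooth and decay exponentially together with its first two derivatives. Taking $H=1$ in (2.3) and integrating by parts gives
$$\int\psi\,(R-V)\,d\theta=\int\Big\{\psi\,(u+E_\theta|g|^2)-2b\cdot\nabla\psi+\sum_iv_i\,\partial_i^2\psi\Big\}d\theta. \tag{2.5}$$
In what follows, $C$ denotes finite constants that may change from line to line.

**Lemma 2.2.** *If $R(\theta,\delta)\le V$ for all $\theta$, then for $\ell\ge1$,*
$$\int_{|\theta|\le\ell}\big(V-R+u+E_\theta|g|^2\big)\,d\theta\le C\ell^{\,p-2}. \tag{2.6}$$
*Consequently $V$ is the minimax risk.*

**Proof.** Let $\psi=\chi^2$ with $\chi$ smooth and compactly supported. Since $|b|^2\le E_\theta|g|^2$, we have $2|b\cdot\nabla\psi|\le\frac12\psi E_\theta|g|^2+8|\nabla\chi|^2$. Hence (2.5) gives
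$$\int\psi\big(V-R+u+\tfrac12E_\theta|g|^2\big)\le 8\int|\nabla\chi|^2-\int\sum_iv_i\,\partial_i^2\psi. \tag{2.7}$$
Take $\chi=\chi_0(\theta/\ell)$ with $\chi_0=1$ on the unit ball, and use $0<v_i\le1$. This proves (2.6). If $\sup R<V$, the left side of (2.6) would grow like $\ell^p$, which is impossible. ∎

We shall need a class of two stage procedures for comparison. Let $\mathcal W$ be the convex hull of the vectors $(n_1^{-2},\dots,n_p^{-2})$ with $\mathbf n$ balanced, and put
$$\bar w=\frac1p\Big\{\frac{p-q}{k^2}+\frac q{(k+1)^2}\Big\}.$$
Then $\bar w\mathbf 1=(\bar w,\dots,\bar w)\in\mathcal W$. If $q>0$, then $\mathcal W$ contains a neighbourhood of $\bar w\mathbf 1$ in the hyperplane $\sum w_i=p\bar w$.

Let $w:\mathbb R^p\to\mathcal W$, $G:\mathbb R^p\to\mathbb R^p$ and $H:\mathbb R^p\to\mathbb R$ be smooth, with derivatives of polynomial growth. The procedure $\delta[w,G]$ observes $X$, draws a balanced allocation with $E[N_i^{-2}\mid X]=w_i(X)$, and reports $Y+D\,G(X)$. Since $\partial_iE_\theta F(X)=E_\theta(\partial_iF)(X)$, Lemma 2.1 gives for this procedure
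$$E_\theta[H(X)(L-V)]=E_\theta\sum_i\big\{Hw_iG_i^2+2\partial_i(Hw_iG_i)+\partial_i^2(Hw_i)\big\}(X). \tag{2.8}$$
For $w=\bar w\mathbf 1$ and $G(x)=-x/(1+|x|^2)$ we recover Stein's effect:
$$R-V=\bar w\,E_\theta\frac{(5-2p)|X|^2-2p}{(1+|X|^2)^2}<0\qquad(p\ge3). \tag{2.9}$$

## 3. Minimaxity and Admissibility of Sequential Procedures

### 3.1. Minimaxity

The first lemma gives a sufficient condition under which a best minimax procedure, in the restricted Bayes sense of Hodges and Lehmann [9], is proper Bayes.

**Lemma 3.1.1.** *Let $p\ge3$. Suppose that $w:\mathbb R^p\setminus\{0\}\to\mathcal W$ and $\beta:\mathbb R^p\setminus\{0\}\to\mathbb R^p$ are smooth and positively homogeneous of degrees $0$ and $1$, and that*
$$\Psi(x)=\sum_i\Big\{\frac{\beta_i^2}{|x|^2w_i}-2\partial_i\beta_i+\partial_i^2(|x|^2w_i)\Big\}<-2p\bar w\qquad(x\ne0). \tag{3.1.1}$$
*Let $\nu_0$ be a probability measure with compact support. Then there is a minimax procedure that minimizes $\bar R(\nu_0,\cdot)$ among minimax procedures and is Bayes for a finite measure $\nu\ge\nu_0$.*

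**Proof.** See the Appendix.

**Theorem 3.1.1.** *The conclusion of Lemma 3.1.1 holds if $p\ge5$, and also if $p=4$ and $q>0$.*

**Proof.** For $w=\bar w\mathbf 1$ and $\beta=p\bar wx$ we have $\Psi=-p(p-2)\bar w$. This satisfies (3.1.1) when $p\ge5$, and gives equality when $p=4$.

Now let $p=4$ and $q>0$. Put $K(x)=\sum x_i^4/|x|^4$, so that $x\cdot\nabla K=0$ and $|x|^2\Delta K=12-24K$. For small $\eta>0$ take
$$w_i=\bar w\Big\{1-\eta\Big(\frac{x_i^2}{|x|^2}-\frac14\Big)\Big\},\qquad \beta=\bar w\Big\{4x-\frac\eta3|x|^2\nabla K\Big\}.$$
Since $q>0$, $w$ takes values in $\mathcal W$. Divided by $\bar w$, the three sums in (3.1.1) are
$$16+\eta(16K-4)+O(\eta^2),\qquad -32+\eta(8-16K),\qquad 8-6\eta,$$
uniformly in $x$. Hence $\Psi/\bar w=-8-2\eta+O(\eta^2)<-8$ for small $\eta$. ∎

For the converse, let $\langle\cdot\rangle$ denote the average over $\omega$ in the unit sphere. Let $s(\omega)$ be the sum of the $q$ largest of $\omega_1^2,\dots,\omega_p^2$, let $\varrho=k^2/(k+1)^2\in[\frac14,1)$, and put
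$$A(\omega)=(p-2)\{p-2+(1-\varrho)(2s-q)\},\qquad B(\omega)=1+(\varrho^{-1}-1)s .$$

**Lemma 3.1.2.** *If a minimax procedure, with any sampling rule, reports the posterior mean under a proper prior, then*
$$\langle A\rangle>4\,\langle 1/B\rangle. \tag{3.1.2}$$

**Proof.** See the Appendix.

**Theorem 3.1.2.** *Let $p\le3$, or let $p=4$ and $q=0$. Then no minimax procedure reports the posterior mean under a proper prior. In particular, no proper Bayes procedure is minimax.*

**Proof.** If $q=0$, then (3.1.2) reads $(p-2)^2>4$, which fails for $1\le p\le4$. If $p=2$, then $A=0$. If $p=3$ and $q=2$, then $s\le1$, so $A\le1$ and $B\le4$, and (3.1.2) fails again.

There remains $p=3$, $q=1$, where $s=\max_i\omega_i^2$. Each $|\omega_i|$ is uniform on $[0,1]$, so $P(\sqrt s>t)\le3(1-t)$. Thus $\sqrt s$ is stochastically smaller than a uniform variable on $[\frac23,1]$. It follows that $\langle s\rangle\le19/27$, and
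$$\langle A\rangle\le1+\frac34\cdot\frac{11}{27}=\frac{47}{36}.$$
Since $B\le1+3s$ and $\arctan z\ge z-z^3/3$ for $z\ge0$,
$$4\langle1/B\rangle\ge12\int_{2/3}^1\frac{dt}{1+3t^2}=4\sqrt3\,\arctan\frac1{3\sqrt3}\ge\frac{320}{243}>\frac{47}{36}.\qquad∎$$

**Remark 3.1.1.** For $n=p$, Theorem 3.1.2 is the classical nonexistence result illustrated in Remark 3.1.2 of [6]. No symmetry or smoothness of the prior is assumed here.

### 3.2. Admissibility

The gain from sequential allocation comes from breaking a tie between equally good designs. We state this for the linear model in which a run at $z\in\mathbb R^p$ yields an observation $N(z'\theta,1)$. A design is a list of runs, and its information matrix is $\sum zz'$.

**Theorem 3.2.1.** *Let two designs of the same size have information matrices $M_1\ne M_2$ with $\operatorname{tr}M_1^{-1}=\operatorname{tr}M_2^{-1}=V_0$. Suppose that their common runs have a nonsingular information matrix, and let $\hat\theta_0$ be the least squares estimate from those runs. Put $\Gamma=M_1^{-2}-M_2^{-2}$. Then there are vectors $a_1,a_2$ with*
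$$a_1'\Gamma a_1=a_2'\Gamma a_2=0,\qquad a_1'\Gamma a_2<0 .$$
*Given such vectors, perform the common runs, complete the first design if $(a_1'\hat\theta_0)(a_2'\hat\theta_0)>0$ and the second otherwise, and report the least squares estimate. The risk is*
$$V_0+4\,(a_1'\Gamma a_2)\,h(\theta)<V_0\qquad\text{for all }\theta,$$
*where $h(\theta)$ is the joint density of $(a_1'\hat\theta_0,\ a_2'\hat\theta_0)$ at $(0,0)$.*

**Proof.** If $\Gamma$ were semidefinite, so would be $M_1^{-1}-M_2^{-1}$, because the matrix square root is monotone. Having trace zero, this difference would vanish. So $\Gamma$ is indefinite. Take eigenvectors $e_\pm$ scaled so that $e_\pm'\Gamma e_\pm=\pm1$, and put $a_1=e_-+e_+$ and $a_2=e_--e_+$. Any vectors with the stated properties are linearly independent, so $h$ exists and is positive.

Let $M$ and $\hat\theta$ be the final information matrix and estimate. The score is $M(\hat\theta-\theta)$, and the Hessian of the log likelihood is $-M$. As in Lemma 2.1,
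$$E_\theta|\hat\theta-\theta|^2=E_\theta\operatorname{tr}M^{-1}+\sum_{i,j}\partial_i\partial_jE_\theta(M^{-2})_{ij}=V_0+\operatorname{tr}(\Gamma\,\nabla^2P).$$
Here
$$P=\tfrac12+\tfrac12E_\theta\big[\operatorname{sgn}(a_1'\hat\theta_0)\operatorname{sgn}(a_2'\hat\theta_0)\big]$$
is the probability of completing the first design. It is a function of $t_1=a_1'\theta$ and $t_2=a_2'\theta$, and $\partial_{t_1}\partial_{t_2}P=2h$. By the choice of $a_1$ and $a_2$,
$$\operatorname{tr}(\Gamma\nabla^2P)=2(a_1'\Gamma a_2)\,\partial_{t_1}\partial_{t_2}P=4(a_1'\Gamma a_2)h.\qquad∎$$

Return to the $p$ populations, and let $q>0$. Take two balanced allocations that differ only in whether population 1 or population 2 receives a $(k+1)$st observation. Let $a_1=(1,1,0,\dots,0)'$ and $a_2=(1,-1,0,\dots,0)'$. The rule of Theorem 3.2.1 gives that observation to whichever of the two has the larger absolute mean after $k$ observations. Its risk is
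$$V-\frac{2(2k+1)}{\pi k(k+1)^2}\,e^{-k(\theta_1^2+\theta_2^2)/2}. \tag{3.2.1}$$

**Remark 3.2.1.** An observation selected for being extreme tends to have an inflated squared error (compare [14]), and the rule spends the spare observation on it. The gains from disjoint pairs of populations add. For $n=3p/2$ they reduce the risk at $\theta=0$ by the fraction $1/\pi$. For large $k$, the gain in (3.2.1) is only of order $k^{-2}$.

**Theorem 3.2.2.** (i) *The usual procedure is admissible if and only if $p=1$, or $p=2$ and $n$ is even.*

(ii) *It is dominated by a procedure that reports the sample means if and only if $q>0$.*

**Proof.** If $q>0$, then (3.2.1) gives domination with sample means. If $p\ge3$, then (2.9) gives domination. For the converses, let $q=0$ and $R(\cdot,\delta)\le V$. By (2.4), $|v_i-k^{-2}|\le u/c_0$. Since $\int\Delta\psi=0$,
$$\Big|\int\sum_iv_i\,\partial_i^2\psi\Big|\le c_0^{-1}\int u\sum_i|\partial_i^2\psi|. \tag{3.2.2}$$

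(i) If $p=1$, letting $\ell\to\infty$ in (2.6) gives $R\equiv V$. If $p=2$, then (2.6) gives $\int u<\infty$. Following Blyth's method [4], take $\chi=\chi_1(T^{-1}\log|\theta|)$ in (2.7), where $\chi_1$ is smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Both $\int|\nabla\chi|^2$ and $\sup|\partial_i^2\psi|$ are $O(1/T)$. Letting $T\to\infty$ and using (3.2.2), we get $\int(V-R)=0$. Hence $R\equiv V$.

(ii) Let $g=0$, and take $\psi=\exp(-\epsilon\sqrt{1+|\theta|^2})$ with $0<\epsilon\le1$. Then $|\partial_i^2\psi|\le2\epsilon\psi$. By (2.5) and (3.2.2),
$$0\ge\int\psi(R-V)\ge(1-2p\epsilon/c_0)\int\psi u .$$
For small $\epsilon$ this forces $\int\psi(R-V)=0$. Hence $R\equiv V$. ∎

Together with Section 3.1, the analyticity of risk functions gives the last of the announced results.

**Theorem 3.2.3.** *A proper Bayes minimax procedure exists if and only if $p\ge5$, or $p=4$ and $n$ is not a multiple of $4$. In these cases there is one that is admissible and dominates the usual procedure.*

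**Proof.** The first assertion is Theorems 3.1.1 and 3.1.2. Let $\delta$ be the procedure of Theorem 3.1.1 for $\nu_0$ uniform on the unit ball. By (2.9), $\bar R(\nu_0,\delta)<V$, so $\delta$ dominates the usual procedure. If $R(\cdot,\delta')\le R(\cdot,\delta)$, then $\delta'$ is minimax, so $\bar R(\nu_0,\delta')\ge\bar R(\nu_0,\delta)$. The two risks then agree on the unit ball, and by analyticity they agree everywhere. ∎

## Appendix

This appendix contains the proofs of Lemmas 3.1.1 and 3.1.2. We first record a standard compactness property (compare Le Cam [10]).

**Lemma A.1.** *Every sequence of procedures has a subsequence $\delta_j$ for which some procedure $\delta$ satisfies $R(\theta,\delta)\le\liminf_jR(\theta,\delta_j)$ for all $\theta$.*

**Proof.** Compactify the action space by a point at infinity with infinite loss. Describe a procedure by the joint law of its $n-p$ choices and its estimate when it is fed the values $z\in\mathbb R^n$. This is a Markov kernel from $\mathbb R^n$ to a compact metric space. The only constraint is that the law of the first $t+1$ choices depends on the first $p+t$ values alone.

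Such kernels form a weak* sequentially compact set, since the constraints are weak* closed. The risk at each $\theta$ is weak* lower semicontinuous. If the limit has finite risk at some $\theta$, it gives no mass to the point at infinity and is a procedure. Otherwise the assertion is trivial. ∎

### Proof of Lemma 3.1.1

For a finite measure $\nu$ of total mass $|\nu|$, put $J(\nu)=V|\nu|-\inf_\delta\bar R(\nu,\delta)\ge0$.

Let $\theta^1,\theta^2,\dots$ be dense in $\mathbb R^p$. By Lemma A.1 and Fatou's lemma, some $\delta_j$ minimizes $\bar R(\nu_0,\cdot)$ subject to $R(\theta^i,\cdot)\le V$ for $i\le j$. The risk functions form a convex set, and the procedure in (2.9) satisfies the constraints strictly. So there are Lagrange multipliers, that is, a finite measure $\lambda_j$ on $\{\theta^1,\dots,\theta^j\}$ such that $\delta_j$ is Bayes for $\nu_j=\nu_0+\lambda_j$ and has risk $V$ on the support of $\lambda_j$. Hence
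$$J(\nu_j)=V-\bar R(\nu_0,\delta_j)\le V,\qquad\int|\theta|^2\{R(\theta,\delta_j)-V\}\,d\nu_j\ge-V\int|\theta|^2d\nu_0. \tag{A.1}$$

The main step is to show that $|\nu_j|$ is bounded. We test with the weight $|\theta|^2$, in the manner of Agmon's decay estimates [1].

Suppose that $|\nu_j|\to\infty$ along a subsequence. Let $E$ denote expectation when $\theta$ has the law $\tilde\nu_j=\nu_j/|\nu_j|$ and $\delta_j$ is used. Let $m=\tilde\nu_j*\phi$ and $J_j=V-EL$. By (A.1),
$$J_j\to0,\qquad\liminf E[|\theta|^2(L-V)]\ge0. \tag{A.2}$$
Put $\varepsilon=X-\theta$, so that
$$|\theta|^2=|X|^2-2X\cdot\varepsilon+|\varepsilon|^2. \tag{A.3}$$

**Claim 1.** *If $h\in L^1$ and $\int h=0$, then $\|h*\tilde\nu_j\|_1\to0$. The $\tilde\nu_j$-measure of every bounded set tends to $0$.*

**Proof.** Compare $\delta_j$ with $\delta[\bar w\mathbf 1,\nabla\log m]$. By (2.8) and an integration by parts,
$$J_j\ge\bar w\int|\nabla m|^2/m\ge\bar w\,\|\nabla m\|_1^2 .$$
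So the first assertion holds for the functions $\partial_i\phi$, and therefore for the closed span of their translates. A bounded function orthogonal to all these translates has constant convolution with $\phi$, and so is constant. By the Hahn–Banach theorem, the closed span contains every $h$ with $\int h=0$.

Next, $\|m(\cdot+a)-m\|_1\to0$ for each $a$. Thus a ball has asymptotically the same $m$-mass as each of arbitrarily many disjoint translates, and its mass tends to $0$. The same follows for $\tilde\nu_j$. ∎

**Claim 2.** $E[|\varepsilon|^2(L-V)]\to2p\bar w$.

**Proof.** For a polynomial $P$ put
$$\Delta_P=E[P(Y-\theta)\mid\text{record}]-\int P\phi_N .$$
On the event $N=\mathbf n$ we have $\Delta_P=(h*\tilde\nu_j)(Y)/(\phi_{\mathbf n}*\tilde\nu_j)(Y)$, where $h=(P-\int P\phi_{\mathbf n})\phi_{\mathbf n}$. By (2.1) and Claim 1, $E|\Delta_P|\to0$. Also by (2.1), every moment of $\Delta_P$ is bounded in $j$. Hence all absolute moments of $\Delta_P$ tend to $0$.

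The same is true of $g=-E[Y-\theta\mid\text{record}]$, and $X-Y$ has bounded moments. Now
$$\varepsilon=(X-Y)+(Y-\theta),\qquad L=|g+(Y-\theta)|^2 .$$
Up to errors $o(1)$, we may therefore compute as if $g=0$ and, given the record, $Y-\theta$ were $N_p(0,D)$.

First, $V-J_j=EL=E\operatorname{tr}D+o(1)$. By (2.4), the probability of an unbalanced allocation tends to $0$. Second,
$$E[|\varepsilon|^2(L-V)]=E\big[(|X-Y|^2+\operatorname{tr}D)(\operatorname{tr}D-V)+2\operatorname{tr}D^2\big]+o(1).$$
For a balanced allocation, $\operatorname{tr}D=V$ and $\operatorname{tr}D^2=p\bar w$. ∎

**Claim 3.** $E[(X\cdot\varepsilon)(L-V)]=-pJ_j$.

**Proof.** Let $R_x(\theta)$ be the expected loss of $\delta_j$ given $X=x$. Since $\tilde\nu_j$ has compact support and $d$ is the posterior mean, $R_x(\theta)$ is bounded for $\theta$ in that support. The procedure that feeds $tX$ to $\delta_j$ in place of $X$ has Bayes risk
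$$\iint t^{-p}\phi(x/t-\theta)\,R_x(\theta)\,dx\,d\tilde\nu_j(\theta).$$
This is smallest at $t=1$. Differentiating there gives $E[(X\cdot\varepsilon-p)L]=0$. Since $E[X\cdot\varepsilon]=p$, the claim follows. ∎

**Claim 4.** $\limsup E[|X|^2(L-V)]<-2p\bar w$.

**Proof.** For $|x|\ge1$ let $w$ be as in the lemma and let $G_i=-\beta_i/(|x|^2w_i)$. Extend both smoothly to the unit ball, keeping $w$ in $\mathcal W$. Let $L^1$ be the loss of $\delta[w,G]$.

We have $E[L\mid X]\le E[L^1\mid X]$ almost surely. Otherwise, switching to $\delta[w,G]$ on a set of values of $X$ would lower the Bayes risk. Hence
$$E[|X|^2(L-V)]\le E[|X|^2(L^1-V)].$$
By (2.8) with $H=|x|^2$, the right side is the expectation of a bounded function of $X$ that equals $\Psi(X)$ for $|X|>1$. By Claim 1, its upper limit is at most $\max\Psi<-2p\bar w$. ∎

By (A.3) and Claims 2, 3 and 4, $\limsup E[|\theta|^2(L-V)]<0$. This contradicts (A.2), so $|\nu_j|$ is bounded.

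Pass to a subsequence along which $\nu_j$ converges vaguely to a finite measure $\nu\ge\nu_0$ and Lemma A.1 supplies a limit $\delta$. Then $R(\theta^i,\delta)\le V$ for all $i$. By Fatou's lemma the risk is lower semicontinuous in $\theta$, so $\delta$ is minimax. Moreover $\bar R(\nu_0,\delta)\le\liminf\bar R(\nu_0,\delta_j)$. Every minimax procedure satisfies the constraints defining $\delta_j$, so $\delta$ is best for $\nu_0$ among them. By (A.1),
$$\int\{V-R(\theta,\delta)\}\,d\nu\ge V-\bar R(\nu_0,\delta)\ge\limsup J(\nu_j). \tag{A.4}$$

It remains to show that $\liminf J(\nu_j)\ge J(\nu)$. Let $\delta'$ have finite Bayes risk under $\nu$. Let $\delta''$ be the usual procedure when $|X|>\ell$, and otherwise $\delta'$ with its estimate projected onto the ball of radius $\ell'$. Then $V-R(\cdot,\delta'')$ is continuous and vanishes at infinity, so
$$\liminf J(\nu_j)\ge V|\nu|-\bar R(\nu,\delta'').$$
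Let $\ell'\to\infty$ and then $\ell\to\infty$. Since $\nu$ is finite, dominated convergence gives $\bar R(\nu,\delta'')\to\bar R(\nu,\delta')$. Thus $\liminf J(\nu_j)\ge J(\nu)$, and (A.4) shows that $\delta$ is Bayes for $\nu$. ∎

### Proof of Lemma 3.1.2

Let $\nu$ be a probability measure. Suppose that $R\le V$ and that $g=DG$ with $G=\nabla\log m_N(Y)$, as in (2.2). Put $f=\log m$. By (2.6),
$$\int_{|\theta|\le\ell}(u+E_\theta|G|^2)\,d\theta\le C\ell^{\,p-2}\qquad(\ell\ge1). \tag{A.5}$$
The first claim adapts to sequential sampling Brown's result [5] that bounded risk forces bounded shrinkage.

**Claim 5.** *For all $\mathbf n$, $|\nabla\log m_{\mathbf n}|\le C$ and $m_{\mathbf n}\le Cm$ on $\mathbb R^p$.*

**Proof.** Fix $a\in\mathbb R^p$. All constants below are independent of $a$. Bounded risk and (2.1) give $E_a|G|^2+E_a|Y-a|^2\le C$. By Markov's inequality and (2.1), there are constants $C_1,c>0$ and an $\mathbf n$, possibly depending on $a$, such that
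$$\mathcal A=\{y:\ |y-a|\le C_1,\ |\nabla\log m_{\mathbf n}(y)|\le C_1\}$$
has Lebesgue measure at least $c$.

Let $\tau(y)$ be the posterior mean for the likelihood $\phi_{\mathbf n}(y-\theta)$. On $\mathcal A$ we have $|\tau-a|\le2C_1$. Everywhere, $\partial\tau_i/\partial y_i=n_i\operatorname{Var}(\theta_i\mid y)\ge0$. Integrating along lines parallel to the $i$th axis gives $\int_{\mathcal A}\operatorname{Var}(\theta_i\mid y)\,dy\le C$. Hence $E[|\theta-a|^2\mid y]\le C$ at some $y\in\mathcal A$.

At this $y$, the posterior gives mass at least $\frac12$ to the ball of some fixed radius $\ell_0\ge1$ about $a$. Let $h(a)$ be the $\nu$-measure of that ball. Then
$$\nu\{|\theta-a|\le\ell_0+1\}\le Cm_{\mathbf n}(y)\le Ch(a).$$
Thus $h(a')\le Ch(a)$ whenever $|a-a'|\le1$. Therefore $h>0$ and $h(a')\le Ce^{C|a-a'|}h(a)$ for all $a,a'$. Summing over a lattice of balls, we get for every $\mathbf n$ and $y$
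$$m_{\mathbf n}(y)+|\nabla m_{\mathbf n}(y)|\le Ch(y),\qquad h(y)\le Cm_{\mathbf n}(y).\qquad∎$$

**Claim 6.** *Let $F$ be a Lipschitz vector field with compact support such that $|F(x)|\le C(1+|x|)^{1-p}$ and $|\nabla F(x)|\le C(1+|x|)^{-p}$. Then*
$$\int F(\theta)\cdot E_\theta G\,d\theta=\int F\cdot\nabla f\,dx+O(1),$$
*where the error bound does not depend on the support of $F$.*

**Proof.** We have $|F(X)-F(\theta)|\le C(1+|\theta|)^{-p}(1+\|Z\|)^{p+1}$. So replacing $F(\theta)$ by $F(X)$ inside the expectation changes the left side by at most
$$C\int(1+|\theta|)^{-p}(E_\theta|G|^2)^{1/2}\,d\theta .$$
This is finite by (A.5) and the Cauchy–Schwarz inequality on dyadic shells.

Give $\theta$ Lebesgue measure. Then $(X,Z)$ is distributed as the product of Lebesgue measure and the law of $Z$. Let $E^x$ be expectation given $X=x$. The left side has become $\int F(x)\cdot E^xG\,dx$.

Let $N^t$ and $Y^t$ be the sample sizes and means after $t$ observations. Under $E^x$, given the past, a new observation from population $i$ changes $Y_i^t$ by a centred normal variable of variance $1/N_i^t-1/(N_i^t+1)$. Hence $m_{N^t}(Y^t)$ and $\nabla m_{N^t}(Y^t)$ are bounded martingales for $p\le t\le n$. With $\mu=m_N(Y)/m(x)$, this gives
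$$E^x\mu=1,\qquad E^x[\mu G]=\nabla f(x).$$
Apply the Gaussian Poincaré inequality to each increment of the first martingale, and then Jensen's inequality to the second. We obtain
$$E^x(\mu-1)^2\le n\,E^x[\mu^2|G|^2].$$

Put $\gamma(x)=E^x|G|^2$. By Claim 5, $|G|\le C$ and $\mu\le Ce^{C\|Z\|}$. So Hölder's inequality gives $E^x[\mu^2|G|^2]\le C\gamma^{3/4}$, and
$$|E^xG-\nabla f(x)|=|E^x[(1-\mu)G]|\le C\gamma(x)^{7/8}.$$
By (A.5) at radius $2\ell$ and a Gaussian tail bound, $\int_{|x|\le\ell}\gamma\le C\ell^{p-2}$. Hence $\int_{|x|\le\ell}\gamma^{7/8}\le C\ell^{p-7/4}$, and $\int(1+|x|)^{1-p}\gamma^{7/8}dx$ is finite. ∎

Write $\theta=r\omega$ with $r=|\theta|$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $T\ge1$ put $\zeta_T(t)=\zeta(t)\zeta(T+1-t)$. For a quantity $\Phi$ depending on $\theta$ and the record, define
$$[\Phi]_T=\frac1{\sigma_p}\int\zeta_T(\log r)\,r^{-p}\,E_\theta\Phi\,d\theta,$$
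where $\sigma_p$ is the area of the unit sphere. If $\Phi$ depends on $\omega$ alone, then $[\Phi]_T=T\langle\Phi\rangle+O(1)$. Put
$$W=k^2D^2,\qquad Q=-rG-(p-2)\omega .$$

**Claim 7.** *If $\kappa$ is a positive Lipschitz function on the sphere with $\langle\kappa\rangle=1$, then $[\kappa\,\omega\cdot Q]_T-2T\to\infty$ as $T\to\infty$.*

**Proof.** Apply Claim 6 to $F=\zeta_T(\log r)\,r^{1-p}\kappa(\omega)\,\omega$. With $\bar f(t)=\langle\kappa(\omega)f(e^t\omega)\rangle$, we get
$$[-\kappa\,\omega\cdot rG]_T=-\int\zeta_T\bar f'\,dt+O(1)=pT-\int_T^{T+1}|\zeta_T'|\,(\bar f+pt)\,dt+O(1).$$
On $[T,T+1]$, the function $|\zeta_T'|$ is a bounded probability density. By Jensen's inequality, the exponential of the last integral is at most $C\int_{|x|\ge e^T}m\,dx$. This tends to $0$ because the prior is proper. Subtracting $[(p-2)\kappa]_T=(p-2)T+O(1)$ proves the claim. ∎

**Claim 8.** $[Q'WQ]_T\le(p-2)\,[\operatorname{tr}W-2\omega'W\omega]_T+O(1)$.

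**Proof.** Use (2.5) with $\psi=r^{2-p}\zeta_T(\log r)$. The left side is nonpositive, and $u\ge0$.

The terms containing derivatives of $\zeta_T$ are supported on two shells with bounded ratio of radii. There they are at most $C(r^{1-p}|b|+r^{-p})$, so by (A.5) they contribute $O(1)$. For the other terms, use
$$\nabla r^{2-p}=-(p-2)r^{1-p}\omega,\qquad\partial_i^2r^{2-p}=(p-2)(p\omega_i^2-1)r^{-p}.$$
After multiplication by $k^2$ we obtain
$$\big[r^2G'WG+2(p-2)r\,\omega'WG+(p-2)(p\,\omega'W\omega-\operatorname{tr}W)\big]_T\le O(1).$$
Completing the square gives the claim. ∎

We can now finish the proof. For $\lambda>0$,
$$2\lambda\kappa\,\omega\cdot Q\le Q'WQ+\lambda^2\kappa^2\,\omega'W^{-1}\omega .$$
If the allocation is balanced, $W$ has $q$ diagonal entries equal to $\varrho$ and the others equal to $1$. Then
$$(p-2)(\operatorname{tr}W-2\omega'W\omega)\le A(\omega),\qquad\omega'W^{-1}\omega\le B(\omega),$$
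with equality when $q=0$. For unbalanced allocations the left sides are bounded, and by (2.4) and (A.5) these allocations contribute $O(1)$ to $[\,\cdot\,]_T$. So Claim 8 gives
$$2\lambda\,[\kappa\,\omega\cdot Q]_T\le T\big(\langle A\rangle+\lambda^2\langle\kappa^2B\rangle\big)+O(1).$$
By Claim 7 this forces
$$\langle A\rangle+\lambda^2\langle\kappa^2B\rangle>4\lambda .$$
Taking $\kappa=1/(B\langle1/B\rangle)$ and $\lambda=2\langle1/B\rangle$ yields (3.1.2). ∎
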